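# The Threshold $4\kappa\eta=\sigma^2$ for Mesh-Independent Block $\alpha$-Circulant Preconditioning of a Crank–Nicolson Scheme for the Heston PDE

Claude

*Autonomous unpublished manuscript*

**Abstract.** For Crank–Nicolson all-at-once systems with a normal, negative semi-definite spatial matrix, GMRES($m$) with a block $\alpha$-circulant preconditioner is known to converge at a mesh-independent rate when $\alpha\lesssim N_t^{-1/2}$. We determine how far this extends to the Heston option pricing PDE, whose spatial matrix is not normal. We treat correlations $|\rho|<1$ and central differences on uniform grids with $N_s=O(N_v)$, with a forward difference at zero variance and Dirichlet conditions elsewhere. The time step and $\alpha$ are assumed to lie below mesh-independent constants. In this setting the worst-case Euclidean rate is mesh-independent for $\alpha\lesssim N_t^{-1/2}$ if and only if $\nu=2\kappa\eta/\sigma^2$ exceeds $1/2$, which is half of what the Feller condition requires. More precisely, let $G=1$, $(1+\log N_v)^{1/2}$ or $N_v^{1/2-\nu}$ according as $\nu>1/2$, $\nu=1/2$ or $\nu<1/2$. Each restart cycle multiplies the residual norm by at most $C\sqrt{N_t}\,G\,(C\alpha)^m$. For $\nu\le1/2$ and large $N_v$, some initial residual is never reduced once $\alpha^m\sqrt{N_t}\,G$ exceeds a constant depending on $m$. In the same range, with $N_t$ and $\alpha$ fixed, full GMRES can stagnate for $c\log G/\log\log G$ steps. Using a diagonally weighted inner product removes the factor $G$.

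## 1. Introduction

Stochastic volatility models lead to evolutionary partial differential equations (PDEs) whose diffusion degenerates on part of the boundary. This work concerns the Heston equation [1],

$$
u_t=\tfrac12vs^2u_{ss}+\rho\sigma vs\,u_{sv}+\tfrac12\sigma^2v\,u_{vv}+rs\,u_s+\kappa(\eta-v)u_v-ru,\tag{1.1}
$$

for $0<t\le T$ on $(0,S_{\max})\times(0,V)$. Its behaviour at $v=0$ is governed by the ratio $\nu=2\kappa\eta/\sigma^2$. The Feller condition is $\nu>1$.

All-at-once (AaO) methods collect the $N_t$ time levels in one linear system and precondition it by a matrix that can be diagonalized in time. McDonald, Pestana and Wathen [2] used a block circulant matrix. Lin and Ng [3] introduced a small parameter $\alpha$ in its corner block and proved a mesh-independent GMRES rate for symmetric definite spatial matrices and $\alpha\lesssim N_t^{-1/2}$. Eigenvalue bounds for general stable integrators are given in [4]. Recently, Lin, Li and Hon [5] obtained explicit sufficient conditions on $\alpha$ for systems with commuting Hermitian blocks or with a positive definite Hermitian part.

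Zhao, Li, Gu and Oosterlee [6] studied the Crank–Nicolson (C-N) scheme. They proved a mesh-independent rate for GMRES($m$) when the spatial matrix is normal and negative semi-definite and $\alpha<\delta N_t^{-1/2}$ with $\delta<1/2$ [6, Theorem 4.2]. Their Heston experiments, run under the Feller condition, fall outside this theorem. They attribute the observed convergence to eigenvalue clustering and mild non-normality [6, Remark 4].

The closest stability analysis for (1.1) is that of in 't Hout and Volders [7]. They impose Dirichlet conditions on the whole boundary and estimate the advection and diffusion parts separately. The diffusion part is contractive in a scaled norm, but the resulting Euclidean bound grows with the number of grid points, so it does not give mesh independence.

In this paper we keep the degenerate equation at $v=0$ and measure the effect of non-normality up to constant factors. With $N_v$ variance intervals, the relevant quantity is $G=G(N_v)$, where

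$$
G(\ell)=\begin{cases}1,&\nu>1/2,\\ (1+\log\ell)^{1/2},&\nu=1/2,\\ \ell^{1/2-\nu},&\nu<1/2.\end{cases}\tag{1.2}
$$

All results concern the difference scheme (2.1), with $|\rho|<1$, $N_s=O(N_v)$, and the time step and $\alpha$ below fixed constants. They hold for both left and right preconditioning.

1. The C-N scheme has Euclidean stability constant $O(G)$, and a cycle of GMRES($m$) has reduction factor at most $C\sqrt{N_t}\,G\,(C\alpha)^m$. Thus the rule $\alpha\lesssim N_t^{-1/2}$ remains valid whenever $4\kappa\eta>\sigma^2$. In a weighted inner product it is valid for every $\nu>0$ (Theorems 2.1 and 3.1).
2. If $4\kappa\eta\le\sigma^2$ and $N_v$ is large, the stability constant has exact order $G$, and the smallest singular value of the AaO matrix has exact order $1/(N_tG)$ (Theorem 4.1).
3. In the same range, GMRES($m$) can stagnate forever once $\alpha^m\sqrt{N_t}\,G\ge C_m$. This matches the upper bound for each fixed $m$ (Theorem 4.2).
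4. In the same range, for fixed $N_t$ and $\alpha$, the worst-case number of full GMRES steps needed to halve the residual lies between $c\log G/\log\log G$ and $C\log G$ (Theorem 4.3).

It is well known that eigenvalues alone do not determine GMRES convergence [8]. The lower bounds here concern a fixed PDE and a fixed scheme, and they hold for every admissible parameter set with $\nu\le1/2$.

Several ingredients come from earlier work. The weight $v^{\nu-1}$ is used for the continuous Heston operator in [9]. It ceases to be square integrable at $\nu=1/2$, and drift thresholds of this kind are known in the continuous $L^p$ theory of degenerate operators [10, 11]. The contour argument for Theorem 2.1 is of the type used in [12]. The description of stagnation by quadratic equations is as in [13].

Section 2 introduces the scheme and proves the stability bounds. Section 3 treats the preconditioner and the upper bound for GMRES. The lower bounds are proved in Section 4 and illustrated in Section 5. Section 6 concludes.

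## 2. The C-N scheme and its stability

### 2.1. The scheme

Write $N=N_t$, $n=N_v$, $\tau=T/N$, $h=V/n$, $v_j=jh$ and $s_i=iS_{\max}/N_s$.

**Assumption 1.** The parameters $\kappa,\eta,\sigma,T,V,\gamma>0$, $r\ge0$ and $\rho\in(-1,1)$ are fixed. The grid satisfies $n\ge2$ and $2\le N_s\le\gamma n$.

This assumption is in force throughout. Unless stated otherwise, $c$ and $C$ denote positive constants depending only on these parameters, and $\asymp$ denotes two-sided bounds with such constants.

We impose Dirichlet conditions at $s=0$, $s=S_{\max}$ and $v=V$. Their data affect only the right-hand side. At $v=0$ we use (1.1) with a forward difference for $u_v$. All other derivatives are replaced by central differences.

A grid function is $u=(u_0,\dots,u_{n-1})$ with $u_j\in\mathbb C^{N_s-1}$, and we set $u_n=0$. For $p\in\mathbb C^{N_s-1}$, extended by $p_0=p_{N_s}=0$, let

$$
(Xp)_i=\tfrac i2(p_{i+1}-p_{i-1}),\qquad (Zp)_i=i^2(p_{i+1}-2p_i+p_{i-1}).
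$$

Put $\Delta_ju=u_{j+1}-u_j$, $D_0u=\Delta_0u$, and $D_ju=\frac12(\Delta_ju+\Delta_{j-1}u)$ for $j\ge1$. The spatial matrix is given by

$$
(Au)_j=\frac{v_j}2Zu_j+j(\rho\sigma X-\kappa I)D_ju+r(X-I)u_j+\frac{\sigma^2}{2h}\big(b_j\Delta_ju-d_j\Delta_{j-1}u\big),\tag{2.1}
$$

where $b_0=\nu$, $d_0=0$, and $b_j=j+\nu/2$, $d_j=j-\nu/2$ for $j\ge1$. With

$$
Q_1=I-\tfrac\tau2A,\qquad Q_2=I+\tfrac\tau2A,\qquad R(\zeta)=\frac{1+\zeta/2}{1-\zeta/2},
$$

the propagation matrix of the C-N scheme is $J=Q_1^{-1}Q_2=R(\tau A)$.

### 2.2. A family of weighted norms

In this subsection $\nu\le1$. For an integer $1\le\ell\le n$, define weights by

$$
w_j=1\quad(j\ge\ell),\qquad w_jb_j=w_{j+1}d_{j+1}\quad(0\le j<\ell),
$$

and put $c_j=w_{j+1}d_{j+1}$. The width $\ell$ of the weighted layer will later be adapted to the resolvent parameter.

**Lemma 2.1.** For $0\le j<\ell$,

$$
w_j\asymp\Big(\frac{j+1}\ell\Big)^{\nu-1},\qquad c_j\asymp(j+1)^\nu\ell^{1-\nu},\qquad\text{and hence}\qquad\sum_{j<\ell}w_j^2\asymp\ell\,G(\ell)^2.\tag{2.2}
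$$

For all $j\ge0$ we have $w_j\ge1/2$ and

$$
\tfrac12\big(jw_j+(j+1)w_{j+1}\big)\le c_j\le(j+1)w_{j+1},\qquad \nu\sum_{i\le j}w_i\le c_j.\tag{2.3}
$$

*Proof.* We have $w_0/w_1=(1-\nu/2)/\nu\ge1/2$, and $w_j/w_{j+1}=1+(1-\nu)/(j+\nu/2)$ for $1\le j<\ell$. This gives $w_j\ge1/2$, and summing logarithms gives (2.2).

For $1\le j<\ell$, the first inequality in (2.3) reads

$$
\frac j{j+\nu/2}+\frac{j+1}{j+1-\nu/2}\le2,
$$

which holds because $j+\nu/2\le j+1-\nu/2$. For $j=0$ and for $j\ge\ell$ it reduces to $1/2\le1-\nu/2$. The second inequality is immediate. The third follows from $c_0=\nu w_0$, since $c_j-c_{j-1}$ equals $\nu w_j$ for $1\le j<\ell$ and $w_j$ for $j\ge\ell$. $\square$

Let $\langle\cdot,\cdot\rangle$ and $|\cdot|$ denote the Euclidean inner product and norm in the $s$-direction. Set

$$
(\nabla p)_i=\Big(\frac{i^2+(i+1)^2}2\Big)^{1/2}(p_{i+1}-p_i),\qquad0\le i<N_s.
$$

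Define $\langle u,y\rangle_\ell=\sum_jw_j\langle u_j,y_j\rangle$, with norm $\|u\|_\ell$, and

$$
E_s(u)=\sum_jw_jv_j|\nabla u_j|^2,\qquad E_v(u)=\frac{\sigma^2}h\sum_jc_j|\Delta_ju|^2,\qquad [u]_\ell^2=E_s(u)+E_v(u)+\frac{\|u\|_\ell^2}{\ell h}.
$$

Note that $\|u\|_2\le\sqrt2\,\|u\|_\ell$ and $\|u\|_\ell\le\sqrt V\,[u]_\ell$.

**Lemma 2.2.** There is a constant $C_0$ such that, uniformly in $\ell$ and the grid,

$$
\Re\langle Au,u\rangle_\ell\le-c\,[u]_\ell^2+\frac{C_0}{\ell h}\|u\|_\ell^2,\qquad|\langle Au,y\rangle_\ell|\le C[u]_\ell[y]_\ell.\tag{2.4}
$$

*Proof.* Summation by parts gives

$$
\langle Zp,q\rangle+\langle\nabla p,\nabla q\rangle=-\sum_i(2i+1)(p_{i+1}-p_i)\frac{\bar q_{i+1}+\bar q_i}2.
$$

Since $(2i+1)^2\le2(i^2+(i+1)^2)$, the right side has modulus at most $2|\nabla p||q|$. Hence the first term of (2.1) contributes $-\frac12\sum_jw_jv_j\langle\nabla u_j,\nabla y_j\rangle$ to $\langle Au,y\rangle_\ell$, with an error of at most $\sqrt V E_s(u)^{1/2}\|y\|_\ell$.

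By convexity, $|Xp|\le|\nabla p|$. Also $X+X^\top=\operatorname{tridiag}(-\frac12,0,-\frac12)$, so $\|X+X^\top\|_2\le1$ and $|X^\top p|\le|\nabla p|+|p|$. Convexity and (2.3) yield

$$
\sum_jjw_j|D_ju|^2\le\sum_jc_j|\Delta_ju|^2=\frac h{\sigma^2}E_v(u).
$$

By the Cauchy–Schwarz inequality, the contribution of the second term of (2.1) therefore has modulus at most

$$
E_v(u)^{1/2}\big(|\rho|E_s(y)^{1/2}+C\|y\|_\ell\big).
$$

After summation by parts, the fourth term contributes

$$
-\frac{\sigma^2}{2h}\sum_jc_j\langle\Delta_ju,\Delta_jy\rangle+(\nu-1)\frac{\sigma^2}{2h}\sum_{j\ge\ell}\langle\Delta_ju,y_j\rangle.
$$

Since $c_j\ge\ell$ for $j\ge\ell$, the last part has modulus at most $C(\ell h)^{-1/2}E_v(u)^{1/2}\|y\|_\ell$.

For $y=u$, the contribution of the third term has nonpositive real part. Writing $E=E_s(u)+E_v(u)$, we obtain

$$
\Re\langle Au,u\rangle_\ell\le-\frac{1-|\rho|}2E+C(\ell h)^{-1/2}E^{1/2}\|u\|_\ell.
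$$

Young's inequality proves the first estimate in (2.4).

For the second estimate, only the transport term $rX$ remains. Abel summation, (2.3) and $\|X\|_2\le N_s$ give

$$
\Big|\sum_jw_j\langle Xu_j,y_j\rangle\Big|\le\frac1\nu\sum_jc_j\Big(|\nabla u_{j+1}||\Delta_jy|+|\Delta_ju||X^\top y_{j+1}|+N_s|\Delta_ju||\Delta_jy|\Big).
$$

Because $c_j\le w_{j+1}v_{j+1}/h$ and $N_sh\le\gamma V$, this is at most $C[u]_\ell[y]_\ell$. $\square$

The factor $G$ enters through the following trace estimate.

**Lemma 2.3.** Let $\nu<1$. For $0\le j<\ell$,

$$
|u_j|\le C\sqrt h\,[u]_\ell,\qquad|u_j-u_0|\le C(j/\ell)^{(1-\nu)/2}\sqrt h\,[u]_\ell.\tag{2.5}
$$

Moreover, for every grid function $f$,

$$
|\langle f,u\rangle_\ell|\le CG(\ell)\sqrt{\ell h}\,\|f\|_2[u]_\ell.\tag{2.6}
$$

*Proof.* By (2.2), $\sum_{i<j}c_i^{-1}\le C(j/\ell)^{1-\nu}$. The Cauchy–Schwarz inequality applied to $\sum_{i<j}\Delta_iu$ gives the second bound in (2.5). The first then follows from $\min_{j<\ell}|u_j|^2\le2\|u\|_\ell^2/\ell\le2h[u]_\ell^2$. Consequently

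$$
\sum_jw_j^2|u_j|^2\le C\ell G(\ell)^2h\,[u]_\ell^2+\|u\|_\ell^2\le CG(\ell)^2\ell h\,[u]_\ell^2,
$$

which implies (2.6). $\square$

### 2.3. Resolvent and stability bounds

From now on $w$ denotes the weight with $\ell=n$, unless $\ell$ is displayed. We write $\langle\cdot,\cdot\rangle_w$, $\|\cdot\|_w$ and $[\,\cdot\,]$ for the corresponding quantities, and set

$$
\|f\|_*=\sup_{u\ne0}\frac{|\langle f,u\rangle_w|}{[u]}.
$$

For $\nu<1$, (2.6) gives $\|f\|_*\le CG\|f\|_2$.

**Lemma 2.4.** Let $\nu<1$. There are constants $\theta\in(0,\pi/2)$ and $\lambda_0\ge C_0/V$ such that $\lambda-A$ is invertible on

$$
\Sigma=\{\lambda\in\mathbb C:\ |\lambda|\ge\lambda_0,\ |\arg\lambda|\le\pi-\theta\},
$$

and for $\lambda\in\Sigma$,

$$
\|(\lambda-A)^{-1}\|_2\le\frac{CG}{|\lambda|},\qquad\|(\lambda-A)^{-1}f\|_w\le\frac{C\|f\|_*}{|\lambda|^{1/2}}.\tag{2.7}
$$

*Proof.* By (2.4), the number $a=C_0(\ell h)^{-1}\|u\|_\ell^2-\langle Au,u\rangle_\ell$ satisfies $\Re a\ge c[u]_\ell^2$ and $|a|\le C[u]_\ell^2$. Hence $|\arg a|\le\theta_0$ for a constant $\theta_0<\pi/2$. Fix $\theta\in(\theta_0,\pi/2)$.

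If $|\arg\lambda|\le\pi-\theta$, the angle between $\lambda$ and $a$ is bounded away from $\pi$. Thus $\big|\lambda\|u\|_\ell^2+a\big|\ge c(|\lambda|\|u\|_\ell^2+[u]_\ell^2)$. For a sufficiently large constant $C_1\ge C_0$, it follows that

$$
|\langle(\lambda-A)u,u\rangle_\ell|\ge c\big(|\lambda|\|u\|_\ell^2+[u]_\ell^2\big)\qquad\text{whenever }|\lambda|\ell h\ge C_1.\tag{2.8}
$$

The right side is at least $c|\lambda|^{1/2}\|u\|_\ell[u]_\ell$. Set $\lambda_0=C_1/V$. Taking $\ell=n$ proves invertibility and the second bound in (2.7).

For the first bound, let $f=(\lambda-A)u$ and choose $\ell=\lceil C_1/(|\lambda|h)\rceil\le n$. If $\ell\ge2$, then $\ell h\le2C_1/|\lambda|$, and (2.6) with (2.8) gives $\|u\|_\ell\le CG\|f\|_2/|\lambda|$. If $\ell=1$, the weighted norm is uniformly equivalent to the Euclidean norm, and (2.8) gives $\|u\|_2\le C\|f\|_2/|\lambda|$ directly. $\square$

For $\nu\ge1$ we use the weight belonging to $\nu=1$, namely $w_0=1/2$ and $w_j=1$ for $j\ge1$. The matrix $A$ differs from the one with $\nu=1$ by $(\nu-1)\frac{\sigma^2}{2h}D$, and telescoping gives $\Re\langle Du,u\rangle_w=-\frac12|u_0|^2$. In this case we set $\lambda_0=C_0/V$, with the constant $C_0$ for $\nu=1$. Then, for every $\nu>0$,

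$$
\Re\langle Au,u\rangle_w\le\lambda_0\|u\|_w^2.\tag{2.9}
$$

**Theorem 2.1.** Let $\nu>0$ and $\tau\lambda_0\le1/2$. Then $Q_1$ is invertible and, for all $k\ge0$,

$$
\|J^k\|_w\le e^{2\lambda_0k\tau},\qquad\|J^k\|_2\le CGe^{2\lambda_0k\tau}.
$$

*Proof.* Invertibility follows from (2.9). The vector $y=(u+Ju)/2$ satisfies $Ju-u=\tau Ay$, so

$$
\|Ju\|_w^2-\|u\|_w^2=2\tau\Re\langle Ay,y\rangle_w\le\tau\lambda_0\big(\|Ju\|_w^2+\|u\|_w^2\big).
$$

This proves the first bound. For $\nu\ge1$ the second follows by equivalence of norms.

Let $\nu<1$ and $k\ge1$. Put $a=\max\{\tau\lambda_0,1/k\}\le1$ and

$$
\mathcal D=\{\zeta:\ a<|\zeta|<4k,\ |\arg\zeta|<\pi-\theta\}.
$$

This domain contains the pole of $R$, and its closure lies in $\tau\Sigma$. By the residue theorem,

$$
J^k=(-1)^kI-\frac1{2\pi\mathrm i}\oint_{\partial\mathcal D}R(\zeta)^k(\zeta-\tau A)^{-1}\,d\zeta.
$$

On the contour the resolvent has norm at most $CG/|\zeta|$. We have $|R(\zeta)|\le e^{2|\zeta|}$ for $|\zeta|\le1$, and $|R(\zeta)|=|R(4/\zeta)|$. The two arcs therefore contribute at most $CGe^{2\lambda_0k\tau}$.

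On the rays, with $t=|\zeta|$, we have $|R(\zeta)|\le\exp\big(-t\cos\theta/(1+t/2)^2\big)$. By the symmetry $t\mapsto4/t$, their contribution is at most

$$
CG\int_{1/k}^2e^{-kt\cos\theta/4}\,\frac{dt}t\le CG.\qquad\square
$$

## 3. The preconditioner and the convergence rate of GMRES

The AaO matrix and the preconditioner of [6] are the $N\times N$ block matrices

$$
\mathcal M=\begin{bmatrix}Q_1&&&\\-Q_2&Q_1&&\\&\ddots&\ddots&\\&&-Q_2&Q_1\end{bmatrix},\qquad\mathcal P_\alpha=\mathcal M-\alpha\,e_1e_N^\top\otimes Q_2.
$$

**Assumption 2.** We have $N\ge2$, $\tau\lambda_0\le1/2$ and $0<\alpha\le1/(4\Lambda)$, where $\Lambda=e^{2\lambda_0T}$.

For a space–time vector $\mathbf y=(y^1,\dots,y^N)$ define

$$
\mathcal K_L\mathbf y=\sum_{k=1}^Ne_k\otimes J^ky^N,\qquad\mathcal K_R\mathbf y=e_1\otimes\sum_{k=1}^NJ^{N+1-k}y^k.
$$

Forward substitution shows that $\mathcal M^{-1}\mathcal P_\alpha=I-\alpha\mathcal K_L$ and $\mathcal P_\alpha\mathcal M^{-1}=I-\alpha\mathcal K_R$. Let $\mathcal K$ be either of these two matrices, and extend $\|\cdot\|_w$ to space–time vectors by summing squares over the time levels.

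We have $\mathcal K^2=(I\otimes J^N)\mathcal K$. Thus $\mathcal K^i$ has a single nonzero block column or block row, consisting of powers $J^k$ with $k\le iN$. Theorem 2.1 gives

$$
\|\mathcal K^i\|_2\le C\sqrt N\,G\Lambda^i,\qquad\|\mathcal K^i\|_w\le\sqrt N\,\Lambda^i.
$$

Hence $\mathcal P_\alpha$ is invertible. The preconditioned matrix, $\mathcal P_\alpha^{-1}\mathcal M$ or $\mathcal M\mathcal P_\alpha^{-1}$, is

$$
\mathcal T=I+\alpha\mathcal E,\qquad\mathcal E=\mathcal K(I-\alpha\mathcal K)^{-1}.
$$

Expanding in powers of $\mathcal K$, we obtain for $i\ge1$

$$
\mathcal E^i=\big(I\otimes J^{N(i-1)}(I-\alpha J^N)^{-i}\big)\mathcal K,\tag{3.1}
$$

$$
\|\mathcal E^i\|_2\le C\sqrt N\,G(2\Lambda)^i,\qquad\|\mathcal E^i\|_w\le\sqrt N\,(2\Lambda)^i.\tag{3.2}
$$

**Theorem 3.1.** Under Assumptions 1 and 2, the residual after $k$ cycles of GMRES($m$) applied to $\mathcal T$ satisfies

$$
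\|\mathbf r^{(k)}\|_2\le\big[C\sqrt N\,G\,(2\Lambda\alpha)^m\big]^k\|\mathbf r^{(0)}\|_2.
$$

If GMRES($m$) uses the inner product $\langle\cdot,\cdot\rangle_w$, then

$$
\|\mathbf r^{(k)}\|_w\le\big[\sqrt N\,(2\Lambda\alpha)^m\big]^k\|\mathbf r^{(0)}\|_w.
$$

*Proof.* In each cycle, compare with the residual polynomial $(1-\zeta)^m$ and apply (3.2). $\square$

**Corollary 3.1.** Suppose that $4\kappa\eta>\sigma^2$, $N\ge2$ and $\tau\lambda_0\le1/2$. There is a constant $c>0$ such that, for every $\delta\in(0,1)$, $0<\alpha\le c\delta/\sqrt N$ and $m\ge1$,

$$
\|\mathbf r^{(k)}\|_2\le\delta^{km}\|\mathbf r^{(0)}\|_2.
$$

For weighted GMRES the same statement holds in the norm $\|\cdot\|_w$ for every $\nu>0$.

*Proof.* In both cases the factor $G$ is absent from Theorem 3.1. We may take $C\ge1$ there, and then $c=1/(4C\Lambda)$ suffices. $\square$

**Remark 1.** Weighted GMRES is Euclidean GMRES after scaling the $j$th variance level by $w_j^{1/2}$. The scaling acts only in space, so the diagonalization of $\mathcal P_\alpha$ in time is unchanged.

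## 4. Lower bounds for $4\kappa\eta\le\sigma^2$

Throughout this section $\nu\le1/2$, so $G\to\infty$ as $n\to\infty$.

### 4.1. A boundary layer vector

Fix a nonnegative $\chi\in C_c^\infty(0,1)$ with $\chi=1$ on $[1/4,3/4]$ and $\sup|\chi^{(k)}|\le C^{k+1}(k!)^2$. This is a standard Gevrey cutoff. Let $\phi$ be the unit vector proportional to $(\chi(i/N_s))_{i=1}^{N_s-1}$. Since $\sum_i\chi(i/N_s)^2\asymp N_s$, we have $|\nabla\phi|\le C$. Define

$$
x_j=\frac{w_j}\omega\,\phi,\qquad\omega^2=\sum_{j<n}w_j^2\asymp nG^2.
$$

Then $\|x\|_2=1$ and $\|x\|_*\le CG$. The next lemma shows that the resolvent turns $x$ into a vector of size $G$ that is visible in the interior of the domain.

**Lemma 4.1.** Fix a real $\lambda_1\ge\lambda_0$. For all sufficiently large $n$ there is a real grid function $z$ with

$$
z^\top(\lambda_1-A)^{-1}x\ge cG,\qquad\|z\|_2\le C,\qquad\|(A^\top)^kz\|_2\le(Ck)^{Ck}\quad(k\ge1).
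$$

The constants may depend on $\lambda_1$.

*Proof.* The numbers $\pi_j=w_j^2/\omega^2$ sum to one. By (2.2), for each fixed $\varepsilon>0$,

$$
\sum_{j>\varepsilon n}\pi_j\le C_\varepsilon G^{-2}\longrightarrow0.\tag{4.1}
$$

Let $u=(\lambda_1-A)^{-1}x$. Since $\lambda_1\ge C_0/V$, (2.4) gives

$$
c[u]^2\le\langle x,u\rangle_w\le CG[u].\tag{4.2}
$$

The function $y_j=n^{-1/2}(1-j/n)\phi$ satisfies $[y]\le C$ by (2.2). By (4.1) and (2.4),

$$
cG\le\omega n^{-1/2}\sum_j\pi_j(1-j/n)=\langle x,y\rangle_w=\langle(\lambda_1-A)u,y\rangle_w\le C[u].
$$

Hence $[u]\asymp G$.

Put $U_j=\sqrt n\,\phi^\top u_j/G$. By (2.5), $|U_j|\le C$ and $|U_j-U_0|\le C(j/n)^{(1-\nu)/2}$. Since $\langle x,u\rangle_w=\omega Gn^{-1/2}\sum_j\pi_jU_j$, (4.2) gives $\sum_j\pi_jU_j\ge c_*$ for a constant $c_*>0$.

Fix $\varepsilon\in(0,1/2)$ so that $|U_j-U_0|\le c_*/8$ for $j\le\varepsilon n$. By (4.1), $U_0\ge c_*/2$ for large $n$. Therefore $U_j\ge c_*/4$ for $j\le\varepsilon n$. The vector

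$$
z_j=n^{-1/2}\chi\big(j/(\varepsilon n)\big)\,\phi
$$

thus has the first two properties.

For the third, note that $A^\top$ is a linear combination of a fixed number of tensor products of one-dimensional matrices. Away from the boundary, each such matrix multiplies by a polynomial of degree at most two and then takes a central difference quotient of order at most two.

Consider a product of $k$ of these matrices on a grid with $N'$ intervals, where $N'=N_s$ or $N'=n$, applied to the corresponding factor of $z$. If $N'\ge Ck$ with $C$ large enough, the support never reaches the boundary rows. A difference quotient is an average of translates of the corresponding derivative. Leibniz's rule therefore bounds the norm of the result by

$$
(Ck^2)^k\max_{i\le2k}\sup|\chi^{(i)}|\le(Ck)^{6k}.
$$

If $N'<Ck$, each matrix has norm at most $CN'^2\le Ck^2$, and the same bound holds. Expanding $(A^\top)^kz$ into at most $C^k$ tensor products completes the proof. $\square$

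Let $\Omega=\mathbb C\setminus\Sigma$ and $\Gamma=\partial\Omega$. Let $\mathcal A$ be the class of functions $F$ that are analytic near $\overline\Omega$ and for which $(1+|\lambda|)|F(\lambda)|$ is bounded on $\overline\Omega$. The spectrum of $A$ lies in $\Omega$. For $F\in\mathcal A$, Cauchy's formula and (2.7) give

$$
\|F(A)\|_2\le CG\int_\Gamma\frac{|F(\lambda)|}{|\lambda|}|d\lambda|,\qquad\|F(A)f\|_w\le C\|f\|_*\int_\Gamma\frac{|F(\lambda)|}{|\lambda|^{1/2}}|d\lambda|.\tag{4.3}
$$

We also record that

$$
|R(\tau\lambda)^k|\le\Lambda\qquad(\lambda\in\overline\Omega,\ 0\le k\le N).\tag{4.4}
$$

We next show that a function with at most exponential decay cannot cancel the amplification of $x$.

**Lemma 4.2.** Consider a sequence of grids with $n\to\infty$, and functions $F_n\in\mathcal A$ with $|F_n(\lambda)|\le L/(1+|\lambda|)$ on $\overline\Omega$ for a fixed $L$. Suppose that $F_n\to F\in\mathcal A$ pointwise on $\Gamma$. Suppose also that $|F(\lambda)|\ge e^{-L|\lambda|}$ for all $\lambda\in\overline\Omega$ of sufficiently large modulus. Then

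$$
\liminf G^{-1}\|F_n(A)x\|_2>0.
$$

*Proof.* Constants in this proof may depend on $F$. Put $y=G^{-1}F(A)x$. By (4.3) and dominated convergence, $\|y\|_w\le C$ and $\|G^{-1}F_n(A)x-y\|_w\to0$. If the claim fails, then $\|y\|_2\to0$ along a subsequence.

Split the weighted inner product at $j=\varepsilon n$. By (2.2) and (2.5),

$$
|\langle y,u\rangle_w|\le\big(C_\varepsilon\|y\|_2+C(\varepsilon+1/n)^{\nu/2}\|y\|_w\big)[u].
$$

As $\varepsilon$ is arbitrary, $\|y\|_*\to0$. By (4.3), $\|f(A)y\|_2\to0$ for every fixed $f\in\mathcal A$.

The function $F$ has finitely many zeros in $\overline\Omega$. Let $p$ be the monic polynomial with exactly these zeros, counted with multiplicity. Set $\lambda_1=2\lambda_0/\sin\theta$. Then $p(\lambda_1)\ne0$, and $|\arg(\lambda_1-\lambda)|\le\theta$ on $\overline\Omega$. Choose $1<\beta<\pi/(2\theta)$ and define

$$
\psi_t(\lambda)=\exp\big(-t(\lambda_1-\lambda)^\beta\big),\qquad t>0.
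$$

On $\overline\Omega$ this function is bounded by one and decays faster than any exponential. Hence $f=\psi_tp/((\lambda_1-\lambda)F)$ belongs to $\mathcal A$. With $z$ from Lemma 4.1, we obtain for each fixed $t$

$$
G^{-1}z^\top p(A)\psi_t(A)(\lambda_1-A)^{-1}x\longrightarrow0.\tag{4.5}
$$

On the other hand, polynomial division and Lemma 4.1 give

$$
G^{-1}z^\top p(A)(\lambda_1-A)^{-1}x=p(\lambda_1)\,G^{-1}z^\top(\lambda_1-A)^{-1}x+O(1/G),
$$

which stays away from zero. Since $\|p(A)^\top z\|_2\le C$, (4.3) bounds the difference between this quantity and the one in (4.5) by

$$
C\int_\Gamma|1-\psi_t(\lambda)|\,|\lambda|^{-2}|d\lambda|.
$$

This bound is independent of the grid and tends to zero as $t\to0$. A sufficiently small $t$ gives a contradiction. $\square$

**Theorem 4.1.** Let $\nu\le1/2$, $N\ge2$ and $\tau\lambda_0\le1/2$. For all $n$ larger than a constant,

$$
\max_{0\le k\le N}\|J^k\|_2\asymp G,\qquad\sigma_{\min}(\mathcal M)\asymp\frac1{NG}.
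$$

*Proof.* The $k$th block subdiagonal of $\mathcal M^{-1}$ consists of the blocks $J^kQ_1^{-1}=(J^k+J^{k+1})/2$. Hence

$$
\|\mathcal M^{-1}\|_2\le N\max_{k\le N}\|J^k\|_2\le CNG.
$$

It remains to show that $\|\mathcal M^{-1}\|_2\ge cNG$. The sum of all blocks of $\mathcal M^{-1}$ is $N^2H_N(A)$, where

$$
H_N(\lambda)=\frac1{T\lambda}\Big(\frac1N\sum_{k=1}^NR(\tau\lambda)^k-1\Big).
$$

Thus $\|\mathcal M^{-1}\|_2\ge N\|H_N(A)x\|_2$. By (4.4), $|H_N(\lambda)|\le\min\{\Lambda,2\Lambda/(T|\lambda|)\}$ on $\overline\Omega$.

Suppose that $G^{-1}\|H_N(A)x\|_2\to0$ along a sequence with $n\to\infty$. We may assume that $N$ is constant or tends to infinity. In the first case $H_N$ is a fixed nonzero rational function. In the second, $H_N\to(e^{T\lambda}-1-T\lambda)/(T\lambda)^2$, which behaves like $-1/(T\lambda)$ at infinity in $\overline\Omega$. Both cases contradict Lemma 4.2. $\square$

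### 4.2. Stagnation of restarted GMRES

Call a real vector $\mathbf r\ne0$ a *stagnation vector of order $m$* if

$$
\mathbf r^\top p(\mathcal T)\mathbf r=p(0)\|\mathbf r\|_2^2\qquad\text{for every polynomial }p\text{ of degree at most }m.
$$

When $p(0)=1$, the vector $p(\mathcal T)\mathbf r-\mathbf r$ is then orthogonal to $\mathbf r$. From this initial residual, full GMRES makes no progress for $m$ steps, and GMRES($m$) never makes progress. With a zero initial guess, $\mathbf r$ arises from the right-hand side $\mathcal P_\alpha\mathbf r$ under left preconditioning and from $\mathbf r$ under right preconditioning.

Let $q=(\frac12,1,\dots,1,\frac12)^\top\in\mathbb R^N$ and define

$$
W(\lambda)=R(\tau\lambda)^N,\qquad S(\lambda)=\frac1N\sum_{k=1}^Nq_kR(\tau\lambda)^k=\frac{W(\lambda)-R(\tau\lambda)}{T\lambda}.
$$

For $a\in\mathbb R^m$, with Euclidean norm $|a|$, put

$$
F_a=S\sum_{i=1}^ma_i\frac{W^{i-1}}{(1-\alpha W)^i},\qquad Ya=G^{-1}F_a(A)x.
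$$

Thus $Y$ is a real matrix with $m$ columns. By (4.4) and (4.3),

$$
|F_a(\lambda)|\le\frac{C^m|a|}{1+|\lambda|}\quad\text{on }\overline\Omega,\qquad\|Ya\|_w\le C^m|a|.\tag{4.6}
$$

**Lemma 4.3.** There is a constant $C_2$ with the following property. Suppose that Assumption 2 holds, that $\|Ya\|_2\ge\mu|a|$ for all $a\in\mathbb R^m$ and some $\mu\in(0,1]$, and that

$$
\min\{G,\ \alpha^m\sqrt N\,G\}\ge C_2^m\mu^{-4}.
$$

Then $\mathcal T$ has a stagnation vector of order $m$.

*Proof.* We seek $\mathbf r=\mathbf x+\mathbf y(a)$, where

$$
\begin{aligned}
&\text{left preconditioning:}&\mathbf x&=e_N\otimes x,&\mathbf y(a)&=N^{-1/2}q\otimes Ya,\\
&\text{right preconditioning:}&\mathbf x&=N^{-1/2}q\otimes x,&\mathbf y(a)&=e_1\otimes Ya.
\end{aligned}
$$

Since $N\ge2$, the vector $q$ is parallel to neither $e_1$ nor $e_N$. Hence $\mathbf r\ne0$ for every $a$. In both cases, (3.1) and the symmetry $q_k=q_{N+1-k}$ give

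$$
\mathbf y(a)^\top\mathcal E^i\mathbf x=\sqrt N\,G\,(Y^\top Ya)_i.
$$

It suffices to verify the stagnation condition for $p(\zeta)=(1-\zeta)^i$, $1\le i\le m$. It then reads $\mathbf r^\top\mathcal E^i\mathbf r=(-\alpha)^{-i}\|\mathbf r\|_2^2$. These equations are equivalent to $Y^\top Ya=\Psi(a)$, where

$$
\Psi_i(a)=\frac{(-\alpha)^{-i}\|\mathbf r\|_2^2-\mathbf x^\top\mathcal E^i\mathbf x-\mathbf r^\top\mathcal E^i\mathbf y(a)}{\sqrt N\,G}.
$$

We have $\|\mathbf x\|_2\le1$. By (3.2) and (4.6), there is $B=C^m\ge1$ such that, for $i\le m$,

$$
\|\mathbf y(a)\|_2\le B|a|,\qquad\|\mathcal E^i\mathbf x\|_2\le B\sqrt N\,G,\qquad\|\mathcal E^i\mathbf y(a)\|_2\le B^2\sqrt N\,|a|.
$$

The last bound has no factor $G$ because it comes from the weighted norm. Therefore

$$
|\Psi_i(a)|\le B+(1+B|a|)^2\Big(\frac1{\alpha^m\sqrt N\,G}+\frac BG\Big).
$$

Choose $C_2$ so that $C_2^m\ge18mB^4$ for all $m$. On the ball $|a|\le2\sqrt m\,B\mu^{-2}$ we have $(1+B|a|)^2\le9mB^4\mu^{-4}$, and hence $|\Psi_i(a)|\le2B$. The continuous map $a\mapsto(Y^\top Y)^{-1}\Psi(a)$ thus sends this ball into itself. Brouwer's fixed point theorem provides the required $a$. $\square$

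**Theorem 4.2.** Let $\nu\le1/2$. For each $m\ge1$ there are constants $C_m$ and $n_m$, independent of the mesh and of $\alpha$, with the following property. If Assumptions 1 and 2 hold, $n\ge n_m$ and

$$
\alpha^m\sqrt N\,G\ge C_m,
$$

then each of $\mathcal P_\alpha^{-1}\mathcal M$ and $\mathcal M\mathcal P_\alpha^{-1}$ has a stagnation vector of order $m$.

*Proof.* By Lemma 4.3, it suffices to bound the smallest singular value of $Y$ away from zero for large $n$, uniformly in $N_s$, $N$ and $\alpha$.

Otherwise there is a sequence with $n\to\infty$, $|a|=1$ and $\|Ya\|_2\to0$. Passing to a subsequence, we may assume that $a\to a^*$, that $\alpha\to\alpha^*\in[0,1/(4\Lambda)]$, and that $N$ is constant or tends to infinity. Let $i_0$ be the first index with $a^*_{i_0}\ne0$. The rational function

$$
\Phi(\xi)=\sum_{i=1}^ma_i^*\,\xi^{i-1}(1-\alpha^*\xi)^{-i}
$$

behaves like $a^*_{i_0}\xi^{i_0-1}$ as $\xi\to0$. In particular, it is not identically zero.

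If $N$ is constant, $F_a$ converges to the nonzero rational function $S\,\Phi(W)$. If $N\to\infty$, it converges to

$$
F(\lambda)=\frac{e^{T\lambda}-1}{T\lambda}\,\Phi(e^{T\lambda}).
$$

As $\lambda\to\infty$ in $\overline\Omega$ we have $e^{T\lambda}\to0$, so eventually $|F(\lambda)|\ge e^{-mT|\lambda|}$. In view of (4.6), both cases contradict Lemma 4.2. $\square$

For each fixed $m$, Theorems 3.1 and 4.2 locate the transition from uniform convergence to permanent stagnation at $\alpha\asymp(\sqrt{N_t}\,G)^{-1/m}$, with constants depending on $m$.

### 4.3. The iteration count of full GMRES

When $N$ and $\alpha$ are fixed, the compactness argument can be replaced by a quantitative one. Let $m_*$ be the least number of full GMRES steps that halves the Euclidean norm of every initial residual.

**Theorem 4.3.** Let $\nu\le1/2$, and fix $N$ and $\alpha$ satisfying Assumption 2. For all sufficiently large $n$, the matrix $\mathcal T$ has a stagnation vector of order $\lfloor c\log G/\log\log G\rfloor$, and

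$$
c\,\frac{\log G}{\log\log G}\le m_*\le C\log G.
$$

The constants may depend on $N$ and $\alpha$, but not on $N_s$ or $n$.

*Proof.* The upper bound follows from Theorem 3.1, since $2\Lambda\alpha\le1/2$.

For the lower bound, let $\lambda_1\in(0,2/\tau)$ be the solution of $W(\lambda_1)=1/\alpha$. By (4.4), $\lambda_1>\lambda_0$, so $\lambda_1$ is an interior point of $\Sigma$. Take $z$ from Lemma 4.1 and define

$$
g(\lambda)=G^{-1}z^\top(\lambda-A)^{-1}x,\qquad U=\frac1W-\alpha,
$$

$$
\Pi(\lambda)=(1-\tfrac\tau2\lambda)^N-\alpha(1+\tfrac\tau2\lambda)^N=(\lambda-\lambda_1)\Pi_1(\lambda).
$$

Both $U$ and $\Pi$ have a simple zero at $\lambda_1$, and $S(\lambda_1)>0$. By (2.7), $g$ is uniformly bounded on a fixed disc about $\lambda_1$, and $g(\lambda_1)\ge c$. Hence there is a smaller closed disc, independent of the grid, on which $g$, $S$, $W$ and $\Pi_1$ are analytic, with moduli bounded above and below by positive constants.

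Let $|a|=1$. We have $F_a=(S/W)\sum_ia_iU^{-i}$. Define

$$
f=\frac{U'W}{gS}\sum_{i=1}^ma_iU^{i-1}.
$$

The residue of $U'U^k$ at $\lambda_1$ is one for $k=-1$ and zero for all other integers $k$. Thus $\operatorname{Res}_{\lambda_1}(fF_ag)=|a|^2=1$.

Let $\tilde p$ be the Taylor polynomial of degree $m-1$ of $f\Pi_1^{-m}$ at $\lambda_1$, and put $p=\Pi_1^m\tilde p$. Then $p-f$ vanishes to order at least $m$ at $\lambda_1$, where $F_a$ has a pole of order at most $m$. Consequently

$$
\operatorname{Res}_{\lambda_1}(pF_ag)=1.\tag{4.7}
$$

The function $\tilde S=(1-\tau\lambda/2)^NS$ is a polynomial of degree at most $N$, and

$$
\Pi^mF_a=\tilde S\sum_{i=1}^ma_i(1+\tfrac\tau2\lambda)^{N(i-1)}\Pi^{m-i}.
$$

We can therefore write

$$
pF_a=\frac{\tilde p\,\Pi^mF_a}{(\lambda-\lambda_1)^m}=\sum_{i=1}^m\frac{\xi_i}{(\lambda-\lambda_1)^i}+p_0(\lambda)\tag{4.8}
$$

with a polynomial $p_0$. By Cauchy's estimates, the coefficients of $\tilde p$ are at most $C^m$ in modulus. It follows that $p$ and $p_0$ have degree at most $mN$ and coefficients bounded by $C^m$. This holds first in powers of $\lambda-\lambda_1$, and then also in powers of $\lambda$. Lemma 4.1 gives

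$$
\|p(A)^\top z\|_2+\|p_0(A)^\top z\|_2\le(Cm)^{Cm}.
$$

Finally, $g^{(i-1)}(\lambda_1)/(i-1)!=-G^{-1}z^\top(A-\lambda_1)^{-i}x$. Evaluating (4.8) at $A$ and using (4.7), we obtain

$$
1=G^{-1}z^\top p_0(A)x-z^\top p(A)Ya\le(Cm)^{Cm}\big(G^{-1}+\|Ya\|_2\big).
$$

If $G\ge2(Cm)^{Cm}$, we may thus take $\mu=\frac12(Cm)^{-Cm}$ in Lemma 4.3. Since $\alpha$ is fixed, all hypotheses of that lemma hold once $G\ge(C'm)^{C'm}$ for a larger constant $C'$. This is the case for $m\le c\log G/\log\log G$ when $c$ is small and $n$ is large. $\square$

**Remark 2.** For $\nu<1/2$ the lower bound has order $\log N_v/\log\log N_v$. For every $\nu\le1/2$, no admissible choice of $\alpha$ and $m$ depending only on the time grid makes GMRES($m$) converge for all spatial grids and right-hand sides. The condition $4\kappa\eta>\sigma^2$ in the Euclidean part of Corollary 3.1 is therefore necessary as well as sufficient.

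## 5. Examples

### 5.1. Stagnation with a real clustered spectrum

Take $\rho=r=0$, $\nu\le1/2$ and $h<\sigma^2/\kappa$. Then

$$
A=L\otimes I+\tfrac12\operatorname{diag}(v_j)\otimes Z,
$$

where $L$ and $Z$ are tridiagonal, with positive sub- and superdiagonals and nonpositive row sums. Each is diagonally similar to a symmetric matrix, and hence so is $A$. By Gershgorin's theorem, the eigenvalues of $A$ are nonpositive.

The eigenvalues of $\mathcal T$ are $1$ and the numbers $(1-\alpha R(\tau\lambda)^N)^{-1}$, with $\lambda$ an eigenvalue of $A$. They all lie in $[1/(1+\alpha),1/(1-\alpha)]$, which is the interval obtained in [6] for symmetric spatial matrices. Nevertheless, Theorems 4.2 and 4.3 apply.

This example also shows that the hypothesis $\Re\lambda(A)\le0$ in [6, Theorem 2.2] does not suffice for the conclusion $\sigma_{\min}(\mathcal M)\ge1/N_t$. Here the hypothesis holds, while Theorem 4.1 gives $N_t\sigma_{\min}(\mathcal M)\asymp1/G\to0$.

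### 5.2. Simultaneous refinement in space and time

Let $\nu<1/2$ and $N_v\asymp N_t^{\,b}$ for some $b>0$. Choose $\alpha=\delta N_t^{-1/2}$ with any fixed $\delta>0$. Then

$$
\alpha^m\sqrt{N_t}\,G\asymp N_t^{(1-m+b(1-2\nu))/2}.
$$

If $m<1+b(1-2\nu)$, GMRES($m$) has a stagnation vector on all sufficiently fine meshes. If $m>1+b(1-2\nu)$, its reduction factor per cycle tends to zero for all residuals.

For instance, with $\nu=1/8$ and $b=2$, GMRES(2) can stagnate on fine meshes, whereas GMRES(3) always converges there. Under the refinement $N_t=N_s=2N_v$ used in [6], the transition lies between $m=1$ and $m=2$.

## 6. Concluding remarks

For the scheme (2.1), under Assumptions 1 and 2, the rule $\alpha\lesssim N_t^{-1/2}$ gives a mesh-independent Euclidean GMRES rate exactly when $4\kappa\eta>\sigma^2$. At or below this threshold, a layer at zero variance amplifies some vectors by the unbounded factor $G$. This factor determines the stability constant, the smallest singular value of the AaO matrix, and the admissible size of $\alpha$ for each restart length. Weighting the inner product removes it from the convergence bound.

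The lower bounds are asymptotic and concern worst-case right-hand sides. They do not conflict with the small iteration counts reported in [6], whose Heston parameters satisfy the Feller condition. We have not optimized the constants, including those in Assumption 2.

The proofs do not cover a Neumann condition at $s=S_{\max}$ or nonuniform grids, both of which occur in [6]. They also do not cover second-order one-sided differences at $v=0$. The factor $\log\log G$ between the two bounds in Theorem 4.3 remains to be settled.
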